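# A Sharp Indegree Threshold for Predicting Synchrony in a Class of Type II Pulse Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the network density below which the probability of synchrony in a class of delayed pulse coupled oscillators becomes intractable to estimate. The oscillators start from uniform random phases on a strongly connected aperiodic directed graph with $n$ nodes. Their phase response curve is Strong Type II and fires after a bounded number of excitatory signals. The delay satisfies $0<\tau<1/5$, and inhibition gives way to excitation at a phase $B\in[1/2+\tau,\,1-\tau/2)$. Let $c_*=-1/\ln(B-\tau/2)$. For $c>c_*$, every such graph of minimum indegree at least $c\ln n$ synchronizes with high probability. For $c<c_*$, it is PSPACE-hard to tell whether the probability of synchrony on such a graph is near $0$ or near $1$, and synchrony can take nearly exponential time to appear. In particular, $c_*$ is the best possible constant in a logarithmic degree guarantee, and it is the same for every curve in the class.

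---

Pulse coupled oscillators (PCOs) model the coordination of fireflies, neurons and cardiac cells [1], and they supply simple clock synchronization protocols for sensor networks [2]. In these settings one wants to know how likely a network is to synchronize from a disordered start. On general graphs, rigorous results mostly concern stability or concentrated initial phases [3,4], or else use stochastic signalling [5] or auxiliary memory [6]. The volume of the basin of synchrony is known exactly only in special models [7], and is otherwise usually estimated by simulation.

Oscillators with Strong Type II (STII) phase response curves (PRCs) allow more to be said. Nishimura and Friedman showed that they synchronize, despite delays, once their phases lie within a critical range [8]. They then showed that, with enough excitation, random phases very likely enter this range in one period when every indegree exceeds a constant multiple of $\ln n$ [9]. Nishimura later carried this bound over to oscillators that adjust their frequencies [10]. The argument of [9] also gives a fast way to certify a lower bound on the probability of synchrony: simulate one period and test for the critical range.

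These conditions are only sufficient. It is therefore natural to ask how much sparser a network can be before no efficient method, whether a longer simulation or a better certificate, can estimate the probability of synchrony. We answer this question for a parameter range that includes the value of $B$ singled out as best in [9]. First we improve the degree guarantee, showing that the one period test works down to $c_*\ln n$. We then show that for every smaller constant the estimation problem is PSPACE-hard.

It is well known that spiking neurons can compute when their initial state is prepared [11], and that predicting discrete threshold networks from a given state can be PSPACE-complete [12,13]. Here the initial state is random and the graph is almost dense enough to erase it, so the computation has to be started and sustained by the few fluctuations that survive the first period. The outcome resembles the computational transition of the hard-core model [14], where a probabilistic threshold also marks the limit of efficient algorithms.

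We use the model of [9]. There are $n$ oscillators on a strongly connected aperiodic directed graph $G$. We say that $i$ *hears* $j$ if there is an edge from $j$ to $i$, and we write $d_i$ for the indegree of $i$. Each phase $\phi_i$ grows at unit rate. On reaching $1$ the oscillator fires and returns to $0$, and its signal reaches the oscillators that hear it a time $\tau$ later. A signal changes a phase $\phi$ to $\max(0,\phi+f(\phi))$, causing an immediate firing if the result is at least $1$. Simultaneous events are processed one at a time, in any order. The initial phases are independent and uniform, with no signals en route.

Our object of study is $P_f(G)$, the probability that all phases are equal from some time on. The PRC $f$ is STII if, for some $\kappa>0$,
$$
f(x)\le-\min(x,\tau+\kappa)\ \text{ for } x<B,\qquad f(x)\ge 0\ \text{ for } x\ge B .
$$
We also assume that $f$ is *$k$-excitatory* for some fixed $k$: an oscillator at phase $B$ or above has fired by the time it has processed $k$ more signals. The main example, with $k=1$, is the strong firing (SF) curve, which equals $-x$ below $B$ and $1-x$ from $B$ on. The classes $STII_{k,0}$ of [9] are also included, as is any STII curve with $f(x)\ge\min(w,1-x)$ on $[B,1)$ for some $w>0$. Throughout,
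$$
0<\tau<\tfrac15,\qquad \tfrac12+\tau\le B<1-\tfrac{\tau}{2}. \tag{1}
$$
Write $T=1+\tau$ for the period of the synchronous state and $\rho=1-B+\tau$ for the critical range. Then (1) gives
$$
\tfrac32\tau<\rho\le B-\tau,\qquad \tfrac72\tau<B,\qquad T-\rho=B .
$$
Finally, let $\sigma=B-\tau/2$ and $c_*=1/\ln(1/\sigma)$.

**Theorem.** *Fix $\tau$ and $B$ satisfying (1), a $k$-excitatory STII curve $f$, and $c>0$. There is a $\gamma>0$ such that the following hold for strongly connected aperiodic directed graphs $G$ with $n$ large and minimum indegree at least $c\ln n$.*

*(I) If $c>c_*$, then $P_f(G)\ge 1-n^{-\gamma}$ for every such $G$.*

*(II) If $c<c_*$, then it is PSPACE-hard to distinguish such graphs with $P_f(G)\ge1-n^{-\gamma}$ from those with $P_f(G)\le n^{-\gamma}$. For the SF curve with rational $\tau$ and $B$, this problem is PSPACE-complete.*

Both parts depend on only a few properties of the PRC. Say that an oscillator has a *zero* when its phase is set to $0$, whether by firing or by inhibition. Signals below $B$ never advance the phase. Hence, for a time $B$ after a zero, the phase is at most the time elapsed and the oscillator cannot fire. Signals at or above $B$ never delay the phase. Hence, once the phase reaches $B$, the next zero is a firing, and it comes no later than it would without signals.

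The next observation lets us treat all curves in the class together. Let $K=k+\lceil 2/\tau\rceil$, and call a set of at least $K$ signals reaching one oscillator a *volley*.

**Fact 1.** *If a volley arrives during a time interval of length at most $1$, the receiver has a zero in that interval.*

Otherwise the receiver does not fire, so fewer than $k$ of the signals find it at or above $B$, and these come last. Each of the others lowers its phase by more than $\tau$, for a total exceeding $2$. This is impossible, since the phase starts below $1$ and meanwhile gains at most $1$.

We also need the local convergence theorem of [8], in a form that keeps track of firing times. Say that at time $t$ oscillator $i$ is *due* at $t+1-\phi_i(t)$.

**Fact 2.** *Let $S$ be a set of oscillators, each hearing some member of $S$ and receiving no signals from outside $S$. Suppose that no signals are en route and that all members are due in $[a,b]$, where $b-a<\rho$. Then through time $b+\tau$ each member fires exactly once, in $[a,b]$, after which it is due in $[a+T,b+T]$. If $S$ is all of $G$, the system synchronizes in finite time.*

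For completeness we give the argument, which follows [8]. No signal arrives before $a+\tau$. By then any member that has not fired has phase at least $1-(b-a-\tau)>B$. So a member $i$ that was due at $u_i$ fires at a time $t_i\in[\min(u_i,a+\tau),b]$. It does not fire again by $b+\tau<a+B$, when all signals have arrived, and its new due time $u_i'$ is at most $b+T$.

Now suppose $i$ hears $j$. If the signal from $j$ precedes or causes the firing of $i$, then $u_i'\ge t_i+1\ge t_j+T$. Otherwise it is inhibitory, and $u_i'\ge\min(t_j+T,\,t_i+T+\kappa)$. In both cases
$$
u_i'-T\ge\min(u_j,\,a+\kappa'),\qquad \kappa'=\min(\tau,\kappa),
$$
which proves the first assertion. For the second, choose $L$ so that any two nodes of $G$ are joined by a directed walk of exactly $L$ steps, and iterate the inequality along walks from the oscillator due last. Every $L$ periods, the spread of the due times either vanishes or falls by at least $\kappa'$.

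We now examine the first period. It is convenient to organize time into rounds. A firing at time $\tau+rT+h$ has *lateness* $h$ in round $r$, and a signal has the lateness of the firing that sent it. With this convention, a zero caused by a signal of lateness $h$ leaves the receiver due at lateness $h$ in the next round. Round $0$ is the time interval $[0,B+\tau)$.

For $0\le y<\tau$, call an oscillator *$y$-covered* if it hears at least $K$ oscillators that start in $[B-y,1)$ and at least $K$ that start in $[B-\tau,\,1-\tau+y]$. Both intervals have length $m(y)=1-B+y$, and (1) gives $m(y)+\tau<B$.

**Fact 3.** *Suppose each oscillator $i$ is $y_i$-covered for some $y_i<\tau$. Then $i$ fires at most once in round $0$, with lateness at most $m(y_i)$, and no signals are en route when the round ends. The lateness at which $i$ is then due is at least $-y_i$, and at most the greatest lateness of any signal it has received.*

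No signal arrives before time $\tau$. Thus for an oscillator starting at $\phi\ge B-\tau$, the first zero is a firing, at a time between $\min(\tau,1-\phi)$ and $1-\phi$. The first covering condition therefore gives $i$ a volley in $[\tau,\tau+m(y_i)]$. By Fact 1 it has a zero during this volley, after which it cannot fire in round $0$. Since $\tau+m(y_i)<B$, it fires at most once, and its signal arrives within the round.

After its last signal arrives, $i$ runs freely from a nonnegative phase, which gives the upper bound on its due time. The oscillators in the second covering condition fire in $[\tau-y_i,B)$. They give $i$ a zero in $[2\tau-y_i,B+\tau)$, which gives the lower bound.

If every oscillator is $y$-covered, the due times after round $0$ have spread at most $m(y)+y=1-B+2y$. This is less than $\rho$ precisely when $y<\tau/2$, and then Fact 2 applies. A union bound, followed by the limit $y\uparrow\tau/2$, yields
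$$
P_f(G)\ \ge\ 1-2\sum_{i=1}^n \Pr\big[\mathrm{Bin}(d_i,1-\sigma)<K\big]. \tag{2}
$$
Each term decreases with $d_i$ and is $O(d_i^K\sigma^{d_i})$, so part (I) follows. Because the critical range is reached by time $B+\tau$, the right side of (2) also bounds from below the success probability of the one period test.

For the SF curve a single signal causes a zero, so we may take $K=1$ and obtain $P_{SF}(G)\ge1-2\sum_i(B-\tau/2)^{d_i}$. The corresponding bound in [9] is $1-\sum_iB^{d_i+1}$. At $\tau=0.05$ and $B=0.55$, the coefficient of $\ln n$ falls from about $1.67$ to $1.55$, and the latter value now holds for every fixed $k$.

This calculation also suggests how synchrony can fail. Missing the first covering interval can make oscillators late by $m(y)$, and missing the second can make them early by $y$. The two accidents are equally rare, and together they exceed the critical range as soon as $y>\tau/2$. They need not occur in the same place, since it is enough for some oscillator to hear both. That oscillator is then inhibited too often to fire, a type of obstruction noted in [6,8]. We will use this effect as a logic gate.

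The computation to be simulated is a monotone Boolean network on $M$ variables, with a given initial state $x(0)$ and update rule
$$
x_v(s+1)=\Big(\bigvee_{u\in A_v}x_u(s)\Big)\wedge\Big(\bigvee_{u\in A_v'}x_u(s)\Big). \tag{3}
$$
The network *dies out* if $x(s)=0$ for some $s$. Deciding this is PSPACE-hard, by a variant of the standard argument for iterated monotone circuits [12].

To see this, write the configuration of a space bounded Turing machine as a cyclic word of length $\ell$, updated by a rule $g$ on three consecutive letters. Arrange that acceptance writes a special letter $\star$, and that every other run continues forever without it. For each position $i$ and each $\star$-free word $w$ of one, two or three letters, introduce a variable $(i,w)$. Update these by
$$
\begin{aligned}
(i,\alpha\beta)&\leftarrow(i,\alpha)\wedge(i+1,\beta),\\
(i,\alpha\beta\chi)&\leftarrow(i,\alpha\beta)\wedge(i+1,\beta\chi),\\
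(i,\omega)&\leftarrow\textstyle\bigvee_{g(\alpha\beta\chi)=\omega}(i-1,\alpha\beta\chi).
\end{aligned}
$$
These rules have the form (3), and $M=\Theta(\ell)$. Initially only the one letter variables of the starting configuration are on. Three updates then perform one step of the machine. If $\star$ never appears, some variable is always on. If it does appear, its position becomes empty, and the empty stretch grows every three updates until the network has died out.

We now fix $c<c_*$ and turn (3) into a graph. Choose $\epsilon>0$ with
$$
\epsilon<\tau/10,\qquad 2\epsilon<1-B-\tau/2,\qquad c\ln\frac1{\sigma-5\epsilon}<1 .
$$
From here on set $y=\tau/2-\epsilon$, $z=\tau/2+3\epsilon$, $y'=\tau/2+5\epsilon$ and $m=m(y)$. Then
$$
m+y=\rho-2\epsilon,\qquad m+z=\rho+2\epsilon,\qquad \tau+\epsilon<m . \tag{4}
$$
Pick rationals $\lambda_1\in(\sigma+\epsilon,\sigma+2\epsilon)$ and $\lambda_2\in(\sigma-5\epsilon,\sigma-4\epsilon)$, and let $N_j=\lceil\lambda_j^{-d}\rceil$. Here $d$ may be any integer above a large constant for which $N_2\ge M$. For the reduction we take the least one. The graph has the following parts.

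| Part | Size | Each member hears |
|---|---|---|
| pool | $dN_2$ | the rest of the pool |
| probes | $N_2$ | $d$ pool members, disjoint sets for different probes |
| cliques | $N_1$ groups of $d+1$ | the rest of its own clique |
| gate $\Gamma_v$, for each variable $v$ | $d^2$ | the pool, all cliques, $R_u^2$ for $u\in A_v$, $R_u^3$ for $u\in A_v'$, and, if $x_v(0)=1$, all probes |
| relays $R_v^1,R_v^2,R_v^3$ | $d^2$ each | $\Gamma_v$, $R_v^1$, $R_v^2$ respectively |
| hub | described below | every oscillator outside the hub |

Each clique is assigned $K$ hub members of its own, which all of its members hear. Every other oscillator outside the hub also hears $K$ hub members of its own. The hub is the union of these disjoint sets.

This graph can be built in polynomial time. It is strongly connected with diameter at most $3$, and it is aperiodic because the pool has cycles of lengths $2$ and $3$. Every indegree is at least $d$. Since $N_2\le n=O(d^2N_2)$, we have $\ln n=d\ln(1/\lambda_2)+O(\ln d)$, and so $d\ge c\ln n$.

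Call the members of the pool, gates, relays and hub *wide*. Each of them hears at least $d^2$ oscillators. Put $\theta=\tau+m-\epsilon$, which is less than $B$. We claim that the initial phases have the following four properties with probability $1-e^{-\Omega(d)}$, and hence with probability at least $1-n^{-\gamma}$ for some $\gamma>0$.

1. Every wide oscillator is $0$-covered and hears at least $K$ oscillators that start in $[1-\epsilon,1)$.
2. Every clique member is $y$-covered and every probe is $y'$-covered.
3. Some clique is *late*: its $K$ hub members start below $B-\tau-\epsilon$, all its members start below $1-m+\epsilon$, and its first $K+1$ members start in $[B-\theta,1-\theta)$.
4. At least $K$ probes are *early*: no oscillator they hear starts in $[B-\tau-\epsilon,\,1-\tau+z]$.

The first property fails with probability at most $ne^{-\Omega(d^2)}$. The second fails with probability at most
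$$
d^{O(1)}\big[N_1(\sigma+\epsilon)^d+N_2(\sigma-5\epsilon)^d\big]=e^{-\Omega(d)}.
$$
A clique is late with probability $\Omega((\sigma+2\epsilon)^d)$, and for different cliques these events involve disjoint sets of phases. Likewise, the probes are early independently of one another, each with probability $(\sigma-4\epsilon)^{d+K}$. By the choice of $\lambda_1$ and $\lambda_2$, both counts are binomial with mean $e^{\Omega(d)}$, which proves the claim. We now assume the four properties, and the rest of the analysis is deterministic.

Consider round $0$, to which Fact 3 applies. A wide oscillator has a zero in $[\tau,\tau+\epsilon]$. It can therefore fire only with lateness at most $\epsilon$, and it does not fire at all if it starts below $B-\tau-\epsilon$. In particular, an early probe receives only signals of lateness at most $-z$, and a late clique receives nothing from the hub.

Fix one late clique. None of its members fires before time $m-\epsilon$, so none receives a signal before time $\theta$. At that time its first $K+1$ members have reached $B$ without firing. Each has a zero by time $\tau+m$, so each fires with lateness in $[m-\epsilon,m]$. This gives a volley of that lateness to every member of the clique, of the gates and of the hub.

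Combining these observations with Fact 3, the oscillators are due in round $1$ at latenesses in
$$
\begin{array}{ll}
\text{pool and relays: }[0,\epsilon], & \\
\text{cliques: }[-y,m], & \text{late clique: }[m-\epsilon,m],\\
\text{probes: }[-y',\epsilon], & \text{early probes: }[-y',-z].
\end{array} \tag{5}
$$

We next derive a timetable for the rounds $r\ge1$, valid until a signal from the hub next arrives. All times in round $r$ are measured from $\tau+rT$. The timetable places every firing in $[-\tau-y,\,m]$, and so every arrival by $m+\tau$. The rounds do not overlap, since $m+y+2\tau<T$ and, for round $0$, $B+\tau<T-y$.

By Fact 2, the pool and the cliques fire once in every round, in their windows from (5). The remaining oscillators obey two rules. The first governs probes and relays.

**Fact 4.** *Let an oscillator be due in $[a,b]\subseteq[-\tau-y,\,\tau+\epsilon]$ in some round.*

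*(i) If it receives no signal in that round, it fires in $[a,b]$ and is due in $[a-\tau,b-\tau]$ in the next round.*

*(ii) Suppose it receives at least $K$ signals, all with lateness in $[a',b']\subseteq[-\tau-y,\,\tau+\epsilon]$, where $a'\ge a-\tau$, $b'\ge b-\tau$ and $b-a'\le\frac32\tau$. Then it fires once, in $[a,b]$, and is due in $[a',b']$ in the next round.*

Part (i) holds because the free period is $T-\tau$. In (ii), signals begin to arrive no earlier than $a'+\tau\ge a$. If the oscillator has not fired by then, its phase is at least $1+\tau-(b-a')>B$. It therefore fires in $[a,b]$. It cannot fire again by $b'+\tau$, since $b'+\tau-a\le\frac72\tau<B$. By Fact 1 its phase at time $b'+\tau$ lies in $[0,b'-a']$, which gives the new due time.

It follows that the probes fire in their windows from (5) in round $1$, and in $[0,\epsilon]$ in later rounds.

The second rule governs the gates and the hub. Call a volley a *veto* if its signals have lateness in $[-\tau-y,\,-z]$.

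**Fact 5.** *Consider a member of a gate or of the hub in a round $r\ge1$.*

*(i) If it receives a veto, its phase stays below $B$ from the end of round $r-1$ through round $r$, so it does not fire.*

*(ii) Suppose all signals it received in round $r-1$ had lateness at most $m$, and all those it receives in round $r$ have lateness in $[-y,m]$. Then it fires exactly once in round $r$, in $[\tau-y,\,\tau+\epsilon]$.*

For (i), the oscillator receives four successive volleys: one from the late clique in round $r-1$, the veto, one from the pool, and one from the late clique in round $r$. Their latenesses, measured in round $r$, lie in
$$
[m-\epsilon-T,\ m-T],\qquad[-\tau-y,\,-z],\qquad[0,\epsilon],\qquad[m-\epsilon,\,m].
$$
By (4), the distances from the start of each interval to the end of the next are $B-\epsilon$, $\frac32\tau$ and $m$. All are less than $B$, and each volley brings a zero, so the phase never reaches $B$.

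For (ii), the late clique's volley in round $r-1$ leaves the oscillator due in $[m-\epsilon,m]$, where $m-\epsilon>\tau$. No further signal arrives before time $\tau-y$, when its phase is at least $1+\tau-(m+y)=B+2\epsilon$. Its next zero is thus a firing, and the pool's volley forces this by time $\tau+\epsilon$. It cannot fire again in the round, since $\tau-y+B>m+\tau$.

The two rules fit together through the windows
$$
W_j=[\tau-y-j\tau,\ \tau+\epsilon-j\tau],\qquad j=0,1,2 .
$$
Say that a relay has *depth* $j$ in a round if all its members are due, and fire, in $W_j$. A relay of depth $2$ sends a veto, since $-\tau+\epsilon\le-z$. Relays of depth $0$ or $1$ fire within $[-y,m]$, as Fact 5(ii) requires. A gate that fires does so in $W_0$.

Fact 4(ii) applies with $[a,b]=W_j$ and $[a',b']=W_{j'}$ whenever $j'\le j+1$. The relays therefore evolve as follows.

- In round $1$ every relay has depth $1$, by (5).
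- If $\Gamma_v$ fires in a round, then $R_v^1$ has depth $0$ in the next round. If $\Gamma_v$ is vetoed, the depth of $R_v^1$ rises by one.
- $R_v^2$ repeats the depths of $R_v^1$ one round later, and $R_v^3$ does the same for $R_v^2$. The condition $j'\le j+1$ holds because depths rise by at most one per round.

The key point is that a relay of depth $0$ needs *two consecutive* vetoes of its gate before it sends a veto itself. This computes a conjunction. We claim that depths never exceed $2$ and that, for $s\ge0$,
$$
R_v^1,\ R_v^2,\ R_v^3\text{ have depth 2 in rounds }3s+2,\ 3s+3,\ 3s+4\text{ respectively if }x_v(s)=1, \tag{6}
$$
while depth $2$ occurs in no other case.

In round $1$ the early probes veto the gates with $x_v(0)=1$. The other gates hear no probes, so they fire by Fact 5(ii). This gives (6) for $s=0$.

Suppose the claim holds through round $3s+2$. In that round no relay $R^2$ or $R^3$ has depth $2$. Hence every gate fires, and every $R_v^1$ has depth $0$ in round $3s+3$. Gate $\Gamma_v$ is vetoed in round $3s+3$ exactly when $x_u(s)=1$ for some $u\in A_v$. It is vetoed in round $3s+4$ exactly when $x_u(s)=1$ for some $u\in A_v'$. When it is not vetoed, it fires. So $R_v^1$ has depth at most $1$ in round $3s+4$, and by (3) it has depth $2$ in round $3s+5$ exactly when $x_v(s+1)=1$. This completes the induction.

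Although gates and relays depend on one another within a round, the reasoning is not circular. An oscillator's behavior up to time $t$ depends only on firings up to time $t-\tau$. If those firings follow the timetable, they can be extended to a full input that follows it, and the relevant rule applies. Thus no oscillator can be the first to depart from the timetable.

It remains to follow the hub, which hears every probe and relay. It is vetoed in round $1$ by the early probes. By (6), it is vetoed in rounds $3s+2$, $3s+3$ and $3s+4$ whenever $x(s)\ne0$. If the Boolean network never dies out, the hub's phases remain below $B$ forever while the pool keeps firing, and the system does not synchronize.

Suppose instead that $s$ is the first step with $x(s)=0$. In round $3s+2$ there are no vetoes, so all members of the hub and of the gates fire in $W_0$. The hub's own signals cannot interfere with these firings, because they arrive no earlier than $2\tau-y>\tau+\epsilon$.

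Every oscillator now receives a volley during $[2\tau-y,\,2\tau+\epsilon]$, an interval of length $\tau/2$. The hub receives it from the gates, and the others receive it from their own hub members. By Fact 1 every oscillator has a zero in this interval, so nothing fires in $(2\tau+\epsilon,\,3\tau+\epsilon]$. At time $3\tau+\epsilon$ no signals are en route and all phases are at most $\frac32\tau<\rho$. By Fact 2 the system synchronizes.

We have shown that $P_f(G)\ge1-n^{-\gamma}$ if (3) dies out, and that $P_f(G)\le n^{-\gamma}$ if it does not. This proves the hardness in part (II).

For the matching upper bound, take the SF curve and let $Q$ be a common denominator of $\tau$ and $B$. We borrow the region construction from timed automata [15]. Classify initial states by the integers $\lfloor Q\phi_i(0)\rfloor$ and by the order of the fractional parts of the $Q\phi_i(0)$. Up to a null set, this gives $Q^nn!$ cells of equal volume.

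Every event occurs at a time $a/Q-\phi_i(0)$ with $a$ an integer. The dynamics depend only on comparisons between times of this form, so the outcome is constant on each cell. Each cell contains a point of the grid of mesh $1/(Q(n+1))$, and the trajectory of that point can be followed on the grid. Since $B>\tau$, each oscillator has at most one firing whose signals are en route, so a state occupies $O(n\ln n)$ bits. We can therefore run each trajectory into its cycle, test the cycle for synchrony, and count the successful cells, all in polynomial space. This computes $P_{SF}(G)$ exactly and completes the proof of the Theorem.

The Theorem and its construction have three consequences, under the same assumptions on $\tau$, $B$ and $f$. The first concerns the quantity $\delta_n(p)$ of [9], the least minimum indegree that guarantees $P_f(G)>p$ on every strongly connected aperiodic directed graph with $n$ nodes. For each fixed $p\in(0,1)$,
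$$
\delta_n(p)=(1+o(1))\,\frac{\ln n}{-\ln(B-\tau/2)} . \tag{7}
$$
The upper bound is part (I). For the lower bound, apply the construction to a single variable that stays on forever, using the largest $d$ that gives at most $n$ nodes. Then add hub members, heard by the pool, until there are exactly $n$ nodes. The analysis is unchanged, and $d\ge c\ln n$ for large $n$.

Notice that $k$ does not appear in (7). Simulations in [9] suggested that several excitation classes begin to synchronize at the same density on random geometric graphs, although their analytic guarantees differed. Equation (7) establishes the corresponding statement, to leading order, for the worst case graph.

Second, let $c<c_*$. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, no randomized polynomial time algorithm estimates $P_f(G)$ to within $1/3$ on all graphs of minimum indegree at least $c\ln n$. Measured by the leading constant in the indegree it requires, the one period test is then optimal among all efficient methods.

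Third, apply the construction to a binary counter that writes $\star$ when it overflows. The Boolean network dies out only after $2^{\Omega(M)}$ steps, while $n=O(M\ln^2M)$. So for each $c<c_*$ there are arbitrarily large graphs, of diameter at most $3$ and minimum indegree at least $c\ln n$, that with high probability synchronize but take time $2^{\Omega(n/\ln^2n)}$ to do so. A simulation of polynomial length would almost always see these networks fail to synchronize. This conclusion needs no complexity assumption.

To summarize, for $k$-excitatory STII oscillators with parameters in (1), a single indegree threshold separates guaranteed synchrony from PSPACE-hard prediction. The threshold is the density at which the latest and earliest fluctuations surviving the first period together span the critical range. These are worst case statements about directed graphs. They do not determine the threshold for undirected graphs or for $B<1/2+\tau$, nor the behavior at $c=c_*$.

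---

[1] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[2] Y.-W. Hong and A. Scaglione, IEEE J. Sel. Areas Commun. **23**, 1085 (2005).

[3] M. Timme and F. Wolf, Nonlinearity **21**, 1579 (2008).

[4] A. V. Proskurnikov and M. Cao, *Synchronization of pulse-coupled oscillators and clocks under minimal connectivity assumptions*, arXiv:1510.02338.

[5] J. Klinglmayr, C. Kirst, C. Bettstetter, and M. Timme, New J. Phys. **14**, 073031 (2012).

[6] H. Lyu, *Global synchronization of pulse-coupled oscillators on trees*, arXiv:1604.08381.

[7] K. P. O'Keeffe, *Arithmetic of the sync basin for pulse-coupled oscillators*, arXiv:2609.01668.

[8] J. Nishimura and E. J. Friedman, Phys. Rev. Lett. **106**, 194101 (2011).

[9] J. Nishimura and E. J. Friedman, Phys. Rev. E **86**, 025201 (2012); arXiv:1204.3209.

[10] J. Nishimura, Phys. Rev. E **91**, 012916 (2015).

[11] W. Maass, Neural Comput. **8**, 1 (1996).

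[12] E. Goles, P. Montealegre, V. Salo, and I. Törmä, *PSPACE-completeness of majority automata networks*, arXiv:1501.03992.

[13] D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini, *Convergence of opinion diffusion is PSPACE-complete*, Proc. AAAI (2020).

[14] D. Weitz, *Counting independent sets up to the tree threshold*, Proc. STOC (2006); A. Sly, *Computational transition at the uniqueness threshold*, Proc. FOCS (2010).

[15] R. Alur and D. L. Dill, Theor. Comput. Sci. **126**, 183 (1994).
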